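# Optimal depth dependence of compression based bounds for non-compressed networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Suzuki, Abe and Nishimura bounded the generalization error of a non-compressed deep network under three conditions: the singular values of the weight matrices decay as $j^{-\alpha}$, the eigenvalues of the empirical covariance matrices decay as $j^{-\beta}$, and the maps between layers are Lipschitz. Their bound is polynomial in the width and superpolynomial in the depth $L$. We determine how far it can be improved for ReLU networks with globally Lipschitz maps between layers. Up to logarithms of the width, the sample complexity is $L^{1+p+o(1)}$, where
$$p=\frac{4(\alpha+\beta-1)}{\beta(2\alpha+\beta-1)}\in(0,2).$$
The lower bound spreads an error correcting code over the layers. The upper bound uses a compression that certifies its own error at test points, so the complexity of the original model never enters.

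## 1 Introduction

Deep networks often generalize although they have far more parameters than training examples. Norm based bounds address this by measuring the size of the weights (Bartlett et al., 2017). They contain the product of the operator norms, which is typically exponential in the depth. Arora et al. (2018) and Wei & Ma (2019) replaced this product by Lipschitz constants between pairs of layers, which can be much smaller.

Compression based bounds measure the redundancy of a trained network. Suzuki, Abe & Nishimura (2020), hereafter SAN, transferred them from the compressed network to the original one. Their most refined result, Corollary 3, combines near low rank weights, near low rank covariances and interlayer Lipschitz continuity. It still contains a factor exponential in $\sqrt L$, a term $L^2/\sqrt n$, and a term in the total number of nodes that pays for the transfer. SAN suggested that the depth dependence could be improved.

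This paper identifies the optimal dependence. Our contributions are the following.

- We construct networks satisfying all three conditions that fit every labeling of $L^{1+p-\delta}$ points, for any $\delta>0$. No learning algorithm can have a depth exponent below $1+p$.
- We prove a generalization bound with depth exponent $1+p$ and only logarithmic dependence on the width. As in SAN, the covariance condition is imposed only on the training sample. When $p\le1$, the two bounds also match in the sample size, at the rate $\sqrt{L^{1+p}/n}$.

**Table 1.** Sample size for a small constant generalization error. Here $m$ is the width, $R\ge1$ bounds the operator norms, and $\vartheta=\frac{4/\beta}{4/\beta+2-1/\alpha}$. Logarithms and polynomials in the constants of the assumptions are omitted.

| Result | Sample size | Type |
|---|---|---|
| Bartlett et al. (2017) | $R^{2L}L^3m$ | sufficient |
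| Wei & Ma (2019), smooth activations | $L^3m^2$ | sufficient |
| SAN, Corollary 3 | $e^{\sqrt L/\beta}L^2m^\vartheta+L^{2+1/\alpha}m+L^4$ | sufficient |
| Hsu et al. (2021) | $R^{4L}\,\mathrm{poly}(L)$ | sufficient |
| Shamir (2026) | $R^{4L}L$ | sufficient |
| Theorem 1 | $L^{1+p-\delta}$ | necessary |
| Theorem 2 | $L^{1+p}$ | sufficient |

**Other related work.** For unit operator norms and bounded Frobenius norms, Shamir (2026) proved a width-free bound that is nearly linear in $L$. Theorem 1 shows that this fails once the product of norms is replaced by interlayer Lipschitz constants. Ledent et al. (2025) give bounds in terms of weight spectra, and Li & Xu (2026) in terms of feature spectra. Vardi et al. (2022) and Magen & Shamir (2023) prove shattering lower bounds for shallow norm-bounded models.

Several of our tools have known origins. The lower bound uses product codes (Elias, 1954), decoded recursively in a stream as in Gupta, Guruswami & Singhal (2024). Our task is to make every segment of the decoder Lipschitz. The upper bound uses node selection (Bach, 2017; SAN), random descriptions of networks (Daniely & Granot, 2019), multilevel sampling (Giles, 2008), and chaining with truncation (Ossiander, 1987). Shamir (2026) also treats the leading singular directions separately. Our counting of approximate trajectories is modeled on Karger's (1999) analysis of cut sampling.

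## 2 Preliminaries: Problem formulation and notations

We observe $n$ i.i.d. pairs $(x_i,y_i)$ from a distribution $P$ with $\|x\|\le1$. The loss $\psi(y,u)$ is 1-Lipschitz in $u$ and satisfies $|\psi(y,0)|\le1$. The expected and empirical risks are $\Psi$ and $\widehat\Psi$. We write $P_n$ for the empirical measure, $\|g\|_n^2=P_n\|g\|^2$, and $\sigma_j$ for the $j$-th largest singular value.

Let $\eta$ be the ReLU and let $G$ clip to $[-1,1]$. A network of depth $L$ and width at most $m$ is
$$\phi_1(x)=x,\qquad \phi_{\ell+1}=\eta(W_\ell\phi_\ell),\qquad f=G(W_L\phi_L),$$
where $W_\ell\in\mathbb R^{m_{\ell+1}\times m_\ell}$, $m_\ell\le m$ and $m_{L+1}=1$. Fix $\alpha>1/2$ and $\beta>1$. One parameter $K\ge2$ bounds all constants in the assumptions.

**Assumption 1 (near low rank weights).** $\sigma_j(W_\ell)\le Kj^{-\alpha}$ for all $j$ and $\ell$.

**Assumption 2 (near low rank covariances).** The matrices $\widehat\Sigma_\ell=P_n[\phi_\ell\phi_\ell^\top]$ satisfy $\sigma_j(\widehat\Sigma_\ell)\le Kj^{-\beta}$ for all $j$ and $1\le\ell\le L$.

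**Assumption 3 (Lipschitz continuity between layers).** For all $\ell\le\ell'$, the map $M_{\ell,\ell'}(v)=W_{\ell'}\eta(\cdots\eta(W_\ell v))$ is $K$-Lipschitz on $\mathbb R^{m_\ell}$.

These correspond to Assumptions 4–6 of SAN, who impose the last condition around the training activations. The global form above implies the inequality used in their proofs, so our lower bound applies to their setting. Our upper bound is proved for the global form.

Throughout, we put
$$\nu=2\alpha+\beta-1,\qquad p=\frac2\beta+\frac2\nu-\frac2{\beta\nu}.$$

## 3 Optimal bound for non-compressed networks

### 3.1 Lower bound

**Theorem 1.** For every $\delta>0$ there is $C=C(\alpha,\beta,\delta)$ such that the following holds for $L\ge C$ and $K=(\log L)^C$. There is a set $X$ of $N\ge L^{1+p-\delta}$ unit vectors on which every function $X\to\{0,1\}$ is computed exactly by a network of depth $L$ and width at most $KL^{2/\beta}$. This network satisfies Assumptions 1 and 3, and it satisfies Assumption 2 for every sample from $X$.

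**Corollary 1.** Let $x$ be uniform on $X$ and let $\psi(y,u)=|y-u|$.

1. If $y$ is an independent uniform sign, there is an estimator $\widehat f$ satisfying Assumptions 1–3 with
$$\mathbb E[\Psi(\widehat f)-\widehat\Psi(\widehat f)]\ge\tfrac14\min\{1,\sqrt{N/n}\}.$$
2. If $n\le N/2$, every learning algorithm has expected risk at least $1/4$ on the noiseless labels of some network from Theorem 1.

The proofs are in Appendix A. A few layers can store $\epsilon^{-p}$ bits if each bit is read out with amplitude $\epsilon$. Giving each layer its own data points uses $\epsilon=1$ and stores about $L$ bits. Letting all layers add up the same message uses $\epsilon=1/L$ and stores about $L^p$ bits. Theorem 1 attains the product of these two quantities.

### 3.2 Matching upper bound

For $t\ge1$, let $\Gamma=K(t+\log_2(4Lmn))$.

**Theorem 2.** There is $C=C(\alpha,\beta)$ such that, with probability at least $1-2e^{-t}$, every network satisfying Assumptions 1–3 obeys
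$$\Psi(f)\le\widehat\Psi(f)+\Gamma^C\left(\frac{L^{1+p}}{n}\right)^{\min\{1/2,\ 1/(1+p)\}}.$$

The proof is in Appendix B. Together, the theorems show that $1+p$ is the optimal depth exponent among sample complexity bounds polynomial in $K$ and $\log m$. It tends to $3$ as $\beta\downarrow1$, to $1+2/\beta$ as $\alpha\to\infty$, and to $1$ as $\beta\to\infty$.

When $p\le1$, which holds for example if $\beta\ge4$, the whole bound is $\Gamma^C\sqrt{L^{1+p}/n}$. The term $L^2/\sqrt n$ is then an artifact, as SAN suspected.

The main difficulty identified by SAN is that a compression which is accurate on the sample may be inaccurate on test data. They control this through a local Rademacher complexity involving the original model. Hsu et al. (2021) questioned whether such an approach can avoid paying for that model. The next result avoids it by attaching an error bar $e$ to the compressed function $g$.

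**Theorem 3.** For $1/(2n)\le\gamma\le1$ there are finite sets $\mathcal B_\gamma$ of pairs of functions $(g,e)$, with $|g|\le1$ and $e\ge0$, which do not depend on the sample and satisfy
$$\log|\mathcal B_\gamma|\le\Gamma^C(L/\gamma)^{1+p}.$$
With probability at least $1-e^{-t}$, for every such $\gamma$ and every $f$ satisfying Assumptions 1–3, some $(g,e)\in\mathcal B_\gamma$ has the following properties:

- $\|e\|_n\le\gamma$;
- $|f-g|\le e$ at every training input, and outside a set of $P$-measure at most $n^{-2}$.

## 4 Conclusion

Under spectral decay of the weights and covariances and interlayer Lipschitz continuity, the sample complexity of ReLU networks has depth exponent exactly $1+p$. We have not optimized the powers of $K$ and of the logarithms. For $p>1$, our bounds agree on the sample size needed for constant error but not on the subsequent decay in $n$. Whether $\sqrt{L^{1+p}/n}$ holds there remains open.

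## 5 Proof outline

For Theorem 1, we encode the labels by a product code and store the symbols in different layers with amplitude about $1/L$. The network decodes along a tree, using $O(\log L)$ registers. Each decoder increases the amplitude by combining consistent symbols, yet it is 1-Lipschitz in the $\ell_1$ norm of those symbols. Hence perturbations are not amplified.

For Theorem 3, composing compressed layers is not enough, because they can amplify errors away from the training activations. We instead use random compressed layers to test candidate trajectories, and define $g$ by the trajectory that violates the tests least. Its violation gives $e$.

By Assumption 3, there are only about $\exp(q/\lambda)$ trajectories of total defect $q$ at resolution $\lambda$. With $J$ tests per layer, each of them fails about $Jq/\lambda$ tests at some resolution $\lambda$. A union bound therefore succeeds with $J$ only polylogarithmic in $L$.

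# Appendix

Symbols introduced in an appendix are local to it. The value of $C$ may change from line to line.

## A Proof of Theorem 1 and Corollary 1

Here $\tilde O$ hides a factor $(\log L)^C$ with $C=C(\alpha,\beta,\delta)$.

Let $b$ be a large power of two, depending only on $\delta$, and let $q=5b$. There is a code $\mathrm{Enc}:\{0,1\}^b\to\{0,1\}^q$ with minimum distance at least $b$. Indeed, a Hamming ball of radius $b$ has at most $2^{4b}$ points, so codewords can be chosen greedily.

Let $d$ be the largest integer with $C_bq^d\le L$, for a sufficiently large constant $C_b$, and put $\epsilon=b^{-d}$. Let $k$ be the largest power of two not exceeding $\epsilon^{-2/\beta}$, and $s$ the largest not exceeding $k^{(\beta-1)/\nu}$. Then
$$s\le k,\qquad \epsilon\sqrt k\le k^{(1-\beta)/2}\le s^{-\nu/2},\qquad ks\ge\epsilon^{-p}/8.\tag{1}$$
We take $N=ksb^d$. Since $b^d=(q^d)^{\log b/\log(5b)}$, we have $N\ge L^{1+p-\delta}$ once $b$ and then $L$ are large.

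### A.1 Storing a table

**Lemma 1.** For every $c:\{0,1\}^{\log_2k}\times\{0,1\}^{\log_2s}\to\{0,1\}$, a bias-free ReLU network with three hidden layers and width $\tilde O(k)$ maps $(1,v,w)$ to $\epsilon c(v,w)$. Its matrices have singular values $\tilde O(j^{-\alpha})$. Under every distribution of $(v,w)$, its covariance matrices have eigenvalues $\tilde O(j^{-\beta})$.

*Proof.* Write $v_S=\sum_{i\in S}v_i$ and $\chi_S(v)=(-1)^{v_S}$. Expand a sign-valued table as $c'(v,w)=\sum_S\widehat c_S(w)\chi_S(v)$. Call it *flat* if $|\widehat c_S(w)|\le\tau/\sqrt k$ for all $S,w$, where $\tau=\sqrt{2\log(8ks)}$.

By Hoeffding's inequality, a uniformly random $c'$ is flat with probability at least $3/4$. The same holds for $c''=(-1)^cc'$. Hence $c=|c'-c''|/2$ for two flat tables. It suffices to compute $\epsilon c'$ for a flat $c'$ with two hidden layers.

Put $\kappa_0=1$ and $\kappa_i=2(-1)^i$ for $i\ge1$. Whenever $|u|\le g$,
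$$u\chi_S(v)=\sum_{i=0}^{|S|}\kappa_i\big[\eta(u+g(2v_S-2i+1))-\eta(g(2v_S-2i+1))\big],\tag{2}$$
because the bracket equals $u\mathbf 1[v_S\ge i]$. This uses $\tilde O(1)$ nodes, each of value $\tilde O(g)$.

The first hidden layer carries $(1,v)$ and applies (2) to $w$ with $u=g=s^{-\beta/2}$. A linear map of norm $\tilde O(1)$ then gives the vector $(s^{-\beta/2}\chi_T(w))_T$.

Expand $\widehat c_S(w)=\sum_T\widehat c_{S,T}\chi_T(w)$. The matrix $Y=\epsilon\sqrt k\,s^{\beta/2}(\widehat c_{S,T})$ maps this vector to the numbers $u_S=\epsilon\sqrt k\,\widehat c_S(w)$. Parseval's identity and (1) give $\|Y\|_F\le s^{1/2-\alpha}$. Since $Y$ has rank at most $s$, its nonzero singular values satisfy
$$\sigma_j(Y)\le s^{1/2-\alpha}j^{-1/2}\le j^{-\alpha}.$$

The second hidden layer applies (2) with $u=u_S$ and $g=\tau\epsilon$. A row of norm $\tilde O(1)$ reads out
$$k^{-1/2}\sum_Su_S\chi_S(v)=\epsilon c'(v,w).$$
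The block joining the two wide layers is $Y$ multiplied on both sides by matrices of norm $\tilde O(1)$. All other blocks have rank and norm $\tilde O(1)$. This proves the singular value bound.

For $h=s$ and $h=k$ respectively, the wide part of a layer has $\tilde O(h)$ nodes and squared norm $\tilde O(h^{1-\beta})$. The inequality $\sigma_j\le\mathrm{trace}/j$ bounds its nonzero covariance eigenvalues by $\tilde O(j^{-\beta})$. By interlacing, adding $\tilde O(1)$ nodes of value $\tilde O(1)$ preserves this bound. ∎

### A.2 The decoder

Let $a=\log_2N$ and $X=\{\pm a^{-1/2}\}^a$. For $x\in\mathbb R^a$, define
$$\omega_i(x)=\mathbf 1[x_i>0],\qquad \lambda(x)=\sqrt a\,\eta\Big(|x_1|-\sum_i\big||x_i|-|x_1|\big|\Big).$$
Then $\lambda=1$ on $X$, and $0\le\lambda\le\sqrt a|x_i|$ for every $i$. In particular $\lambda\omega_i=\min\{\lambda,\sqrt a\,\eta(x_i)\}$. So a bias-free network of constant depth, with width and weights $\tilde O(1)$, computes $(\lambda,\lambda\omega)$.

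Let $B=\tilde O(1)$ be the Lipschitz constant of $\lambda$. For a Boolean function $c$, put $\langle c\rangle(x)=\lambda(x)c(\omega(x))$. This function is $B$-Lipschitz, since it equals $0$ or $\lambda$ on each orthant and $\lambda$ vanishes on the orthant boundaries. By homogeneity, a bias-free network that maps $(1,\omega)$ to $c(\omega)$ maps $(\lambda,\lambda\omega)$ to $\langle c\rangle$.

Read $\omega$ as $(v,w,i_1,\dots,i_d)$ with $i_j\in\{1,\dots,b\}$. To each vertex $o$ at height $j$ in the complete $q$-ary tree of height $d$, attach a Boolean table $c_o(v,w,i_1,\dots,i_j)$. The root holds the target labeling. The children $o1,\dots,oq$ hold
$$(c_{o1},\dots,c_{oq})(v,w,i_1,\dots,i_{j-1})=\mathrm{Enc}\big((c_o(v,w,i_1,\dots,i_{j-1},i))_{i\le b}\big).$$

Put $A_j=b^{j-d}$, and call $g_o=A_j\langle c_o\rangle$ the *ideal value* of $o$. For $h\in\mathbb R^q$, define
$$\mathrm{Dec}_j(h,x)=\max_{u\in\{0,1\}^b}\min\Big\{\eta\big(A_j\lambda-\|h-A_{j-1}\lambda\,\mathrm{Enc}(u)\|_1\big),\ A_j\lambda u_{i_j}\Big\}.$$
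If $h=A_{j-1}\lambda\,\mathrm{Enc}(u^*)$, the minimum distance makes every term with $u\ne u^*$ vanish. Thus, for all $x\in\mathbb R^a$,
$$\mathrm{Dec}_j\big((g_{oi}(x))_{i\le q},x\big)=g_o(x).\tag{3}$$
Maxima and minima preserve Lipschitz bounds, and $qA_{j-1}=5A_j$. Hence
$$|\mathrm{Dec}_j(h,x)-\mathrm{Dec}_j(h',x')|\le\|h-h'\|_1+6A_jB\|x-x'\|.\tag{4}$$

The state of our computation consists of $x$, registers $h^{(j)}\in\mathbb R^q$ for $0\le j<d$, and an output register. All registers start at zero. We visit the vertices in post-order, one per *step*.

- A leaf computes $g_o$ by Lemma 1.
- A vertex at height $j\ge1$ computes $\mathrm{Dec}_j(h^{(j-1)},x)$.

An $i$-th child at height $j$ overwrites $h^{(j)}_i$ with its result, and the root writes to the output register. By (3), the output equals the target on $X$.

### A.3 Verification of the assumptions

Run any sequence of consecutive steps, starting at a vertex $o_0$, from two arbitrary states $(x,h)$ and $(x',h')$. If the whole subtree of a vertex is visited in this run, then by (3) the vertex writes its ideal value, which is $A_jB$-Lipschitz in $x$.

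Every other visited vertex is $o_0$ or an ancestor of $o_0$, because subtrees are intervals in post-order. There is at most one such exceptional vertex at each height $j$. Let $\Delta_j$ be the absolute difference of its two results, with $\Delta_j=0$ if there is none. Its inputs are initial register values, ideal values, and at most one exceptional value. By (4),
$$\Delta_j\le\Delta_{j-1}+\|h^{(j-1)}-h'^{(j-1)}\|_1+11A_jB\|x-x'\|.$$
Since $\sum_jA_j\le2$, every register differs by at most $\|h-h'\|_1+22B\|x-x'\|$. There are $\tilde O(1)$ registers, so the run is $\tilde O(1)$-Lipschitz in the Euclidean norm.

Each step is a bias-free ReLU network whose depth depends only on $b$. For the decoder, note that $\mathbf 1[i_j=i]$ is one ReLU of a linear function of $(1,\omega)$. The remaining operations are a bounded number of linear maps, absolute values, maxima and minima. We carry a number $u$ through a layer, and between steps, as $(\eta(u),\eta(-u))$. There are at most $2q^d$ steps, so padding with such layers gives depth exactly $L$.

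Every matrix has operator norm $\tilde O(1)$. Every $M_{\ell,\ell'}$ is a run of complete steps with a bounded number of extra layers at each end. This proves Assumption 3.

Outside the networks of Lemma 1, each layer has only $\tilde O(1)$ nodes, whose values on $X$ are $\tilde O(1)$. Interlacing therefore gives Assumptions 1 and 2. The width is $\tilde O(k)=\tilde O(L^{2/\beta})$. ∎

### A.4 Proof of Corollary 1

For part 1, let $S_x=\sum_{i:x_i=x}y_i$ and choose $\widehat f(x)=\mathbf 1[S_x>0]$. Here $\psi(y,\widehat f)=1-y\widehat f$, so the expected gap is $\frac N{2n}\mathbb E|S_x|$. With $\mu=n/N$, we have $\mathbb ES_x^2=\mu$ and $\mathbb ES_x^4\le\mu+3\mu^2$. Hölder's inequality gives $\mathbb E|S_x|\ge\frac12\min\{\mu,\sqrt\mu\}$.

For part 2, choose the labeling uniformly at random. The test point is unseen with probability at least $1/2$, and then every prediction has expected error at least $1/2$. ∎

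## B Proof of Theorems 2 and 3

Constants now depend only on $\alpha$ and $\beta$. The assumptions are invariant under rotations of the input. After a uniformly random rotation, a fixed $x$ has a coordinate exceeding $\Gamma/\sqrt{m_1}$ in absolute value with probability at most $2me^{-\Gamma^2/2}\le e^{-\Gamma}$. We may therefore fix a rotation, independent of the sample, such that
$$\mathcal X_0=\{x:\|x\|\le1,\ \max_j|x_j|\le\Gamma/\sqrt{m_1}\}$$
has probability at least $1-e^{-\Gamma}$. With probability at least $1-e^{-t}$, all training inputs lie in $\mathcal X_0$. This is the event in Theorem 3. Fix such a sample and a network satisfying Assumptions 1–3.

### B.1 Counting approximate trajectories

Let $\theta\le1/2$ be a fixed negative power of $\Gamma$, chosen in Lemma 3. Choose $r\le\Gamma^C$ with $\sum_{j>r}K^2j^{-2\alpha}\le\theta^2$. For $\ell<L$, let the columns of $V_\ell$ be the top $r$ right singular vectors of $W_\ell$, padded with zeros if necessary. Put
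$$U_\ell=W_\ell V_\ell,\qquad E_\ell=W_\ell-U_\ell V_\ell^\top,\qquad\text{so that }\|E_\ell\|_F\le\theta.$$
Let $V_L=(W_L^\top/K,0,\dots,0)$.

A *path* is a sequence $z=(z_1,\dots,z_L)$ with $z_\ell\in\mathbb R^r$ and $\|z_\ell\|\le K$. We use the distance $\max_\ell\|z_\ell-z'_\ell\|$. Define the features, defects and total defect of $(x,z)$ by
$$h_1=x,\quad h_{\ell+1}=\eta(U_\ell z_\ell+E_\ell h_\ell),\quad \xi_\ell=z_\ell-V_\ell^\top h_\ell,\quad Q(x,z)=\sum_\ell\|\xi_\ell\|.$$
By induction, $\|h_\ell\|\le2K^2$. The *true path* $z_\ell=V_\ell^\top\phi_\ell(x)$ has $h_\ell=\phi_\ell(x)$ and $Q=0$. For functions of $(x,z)$, the norm $\|\cdot\|_n$ is taken along the true paths of the training inputs.

Let $R_{j,\ell}=\eta\circ M_{j,\ell-1}$, with $R_{\ell,\ell}$ the identity. Since $h_{j+1}=\eta(W_j(h_j+V_j\xi_j))$, telescoping and Assumption 3 give
$$\|h_\ell-R_{\ell_0,\ell}(h_{\ell_0})\|\le K\sum_{\ell_0\le j<\ell}\|\xi_j\|.\tag{5}$$
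Taking $\ell_0=1$ and $\ell=L$, we obtain
$$|f(x)-G(Kz_{L,1})|\le K^2Q(x,z).\tag{6}$$

**Lemma 2.** Fix $x$, $q>0$ and $0<\lambda\le1$. The paths with $Q(x,z)\le q$ can be partitioned into at most
$$\exp\{\Gamma^C(1+q/\lambda)\log^2(2/\lambda)\}$$
sets of diameter at most $\lambda$.

*Proof.* Put $\tau=\lambda/(5K)$ and $j_0=\lceil\log_2(8K^2/\tau)\rceil$. Cut $1,\dots,L$ into consecutive blocks, closing a block as soon as its sum of $\|\xi_\ell\|$ exceeds $\tau$. There are at most $1+q/\tau$ blocks.

Partition the ball of radius $K$ in $\mathbb R^r$ into at most $(CK^2/\tau)^r$ cells of diameter at most $\tau/(4K)$. Record the last index of each block, together with the cells of the $j_0$ entries of $z$ ending at that index. The number of possible records satisfies the stated bound.

Suppose $z$ and $z'$ have the same record. The recursion
$$\|h_{\ell+1}-h'_{\ell+1}\|\le K\|z_\ell-z'_\ell\|+\tfrac12\|h_\ell-h'_\ell\|$$
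shows that their features differ by at most $\tau/2+2^{-j_0}4K^2\le\tau$ at the start of each block. By (5) and Assumption 3, they differ by at most $3K\tau$ throughout the block. Hence $\|z_\ell-z'_\ell\|\le3K\tau+2\tau\le\lambda$ before the last index of a block. At the last index, the two entries lie in the same cell. ∎

### B.2 Random compression of one layer

A *circuit* is an acyclic network whose sources are the constant $1$ and the coordinates of $(x,z)$. Each other node forms a linear combination of its predecessors and may apply $\eta$. The size is the number of edges. Let $[F]$ be the larger of $\sup\|F\|$ and the Lipschitz constant of $F$ in $z$, both taken over $x\in\mathcal X_0$ and all paths.

**Lemma 3.** One can choose $\theta=\Gamma^{-C}$ and $\Lambda\le\Gamma^{C'}$ such that the following holds. For every $\ell$, every $A\in\mathbb R^{u\times m_\ell}$ with $\|A\|_F\le1$, and every $\epsilon>0$, there is a random circuit $F$, taking finitely many values, with these properties:

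- (a) $(\mathbb E\|F-Ah_\ell\|_n^2)^{1/2}\le4K^2\epsilon$.
- (b) $[F]\le\Lambda$.
- (c) If $u=1$, then $\mathbb EF(x,z)\ge Ah_\ell(x,z)$ for all $(x,z)$.
- (d) If $\epsilon\ge1$, then $F$ is a constant of size one. Otherwise its size is at most $\Lambda(u\epsilon^{-2/\beta}+\epsilon^{-p})$, its depth is $O(\log(2/\epsilon))$, and its weights are bounded by $\Lambda\sqrt m$.

*Proof.* In this proof, $c$ and $c_0$ denote constants chosen before $\theta$ and $\Lambda$. For $\epsilon\ge1$, take $F=(2K^2,0,\dots,0)$. Let $\epsilon<1$ and use induction on $\ell$.

Choose $k\le\Gamma^c\epsilon^{-2/\beta}$ large enough that the error in Lemma 4 of Appendix C is at most $\epsilon$. For $\ell=1$, apply that lemma with $b_j=m_1^{-1/2}$ and set $F=\tilde Ax$. Then $\|F\|\le C\Gamma$ on $\mathcal X_0$, and all four claims hold.

We now pass from $\ell$ to $\ell+1$. Write $U_j$ and $E_j$ for the rows of $U_\ell$ and $E_\ell$.

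*Step 1: selecting nodes.* For $s=1,2,4,\dots$, let $\Pi_s$ be the orthogonal projector onto the span of the top $s$ eigenvectors of $\widehat\Sigma_\ell$ and the top $s$ right singular vectors of $E_\ell$. It has rank at most $2s$, and it equals $I$ for $s\ge m$. Moreover,
$$\|E_\ell(I-\Pi_s)h_\ell\|_n^2\le K^2s^{-2\alpha}\sum_{j>s}Kj^{-\beta}\le CK^3s^{-\nu}.$$
Define
$$b_j^2=m^{-1}+\|U_j\|^2+\theta^{-2}\|E_j\|^2+\sum_ss^\nu\|E_j(I-\Pi_s)h_\ell\|_n^2,$$
so that $\|b\|\le\Gamma^c$. The normalized rows $\bar U_j=U_j/b_j$ and $\bar E_j=E_j/b_j$ satisfy
$$\|\bar U_j\|\le1,\qquad\|\bar E_j\|\le\theta,\qquad\|\bar E_j(I-\Pi_s)h_\ell\|_n\le s^{-\nu/2}.\tag{7}$$

Put $\zeta_j=\bar U_jz_\ell+\bar E_jh_\ell$. Draw $\tilde A$ from Lemma 4, applied to $A$, $b$ and $\widehat\Sigma_{\ell+1}$. Then $\tilde Ah_{\ell+1}=\sum_jb_j\tilde A_j\eta(\zeta_j)$ has at most $k'=\min\{9k,m\}$ nonzero terms, whose coefficients have total norm at most $C\|b\|$.

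Let $N_0$ be the power of two in $[2k',4k')$. Splitting terms into equal parts and padding with zeros gives
$$\tilde Ah_{\ell+1}=\frac1{N_0}\sum_{i\in I_{N_0}}a_i\eta(\zeta_i),\qquad |I_{N_0}|=N_0,\qquad\|a_i\|\le\rho:=\Gamma^c.$$
Set $\epsilon_0=\epsilon\Gamma^{-c_0}$, with $c_0$ so large that $N_0\le\epsilon_0^{-2/\beta}$ and $12\Gamma\rho K^2\epsilon_0\le\epsilon$.

*Step 2: halving.* For $N=N_0,N_0/2,\dots,2$, pair the elements of $I_N$ and keep a random member of each pair, independently, to form $I_{N/2}$. Put $\varsigma^N_i=-1$ for kept elements and $+1$ for the others. With $I_1=\{i_*\}$, telescoping gives
$$\tilde Ah_{\ell+1}=a_{i_*}\eta(\zeta_{i_*})+\sum_{N\ge2}\frac1N\sum_{i\in I_N}\varsigma^N_ia_i\eta(\zeta_i).\tag{8}$$
There are at most $\Gamma$ levels. We approximate each one.

For $N\ge2$, put $\epsilon_N=\epsilon_0\sqrt N\le1$, and let $s$ be the least power of two with $s^{-\nu/2}\le\epsilon_N$. The matrix with rows $N^{-1/2}\bar E_i\Pi_s$, $i\in I_N$, factors as $\theta OA'$. Here $\|A'\|_F\le1$, and $O$ has $u_N=\min\{N,2s\}$ orthonormal columns.

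Given $I_N$, draw the circuit $F'$ for $(\ell,A',\epsilon_N/\theta)$ independently of the later halvings, and set
$$\widehat\zeta_i=\bar U_iz_\ell+\theta\sqrt N(OF')_i,\qquad F_N=\frac1N\sum_{i\in I_N}\varsigma^N_ia_i\eta(\widehat\zeta_i).$$
By (7) and induction, $\mathbb E\frac1N\sum_i\|\widehat\zeta_i-\zeta_i\|_n^2\le25K^4\epsilon_N^2$. The signs are centered and independent across pairs. So $\mathbb EF_N=0$ everywhere, and the mean squared error of $F_N$ for its term in (8) is at most
$$\frac{2\rho^2}N\cdot25K^4\epsilon_N^2=50\rho^2K^4\epsilon_0^2.$$

*Step 3: the last node.* Draw circuits $F^\pm$ for $(\ell,\pm\bar E_{i_*}/\theta,\epsilon_0/\theta)$, and put $\zeta^\pm=\bar U_{i_*}z_\ell\pm\theta F^\pm$. Conditionally on the last node, $\mathbb E\zeta^-\le\zeta_{i_*}\le\mathbb E\zeta^+$.

Set $F_1=a_{i_*}\eta(\zeta^+)$, unless $u=1$ and $a_{i_*}<0$. In that case, take an independent copy $\check\zeta$ of $\zeta^-$ and set
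$$F_1=a_{i_*}\big(\eta(\zeta^-)-|\zeta^--\check\zeta|\big).$$
Jensen's inequality gives
$$\mathbb E\big[\eta(\zeta^-)-|\zeta^--\check\zeta|\big]\le\eta(\mathbb E\zeta^-)\le\eta(\zeta_{i_*})\le\mathbb E\eta(\zeta^+).$$
In either case the root mean squared error of $F_1$ is at most $12\rho K^2\epsilon_0$.

*Step 4: verification.* Let $F=\sum_{N\ge1}F_N$. Its error is at most $\epsilon+12\Gamma\rho K^2\epsilon_0\le2\epsilon$, which proves (a). Claim (c) follows from Step 3, because $i_*$ is uniform on $I_{N_0}$ and $\mathbb E\tilde A=A$.

By the Cauchy–Schwarz inequality, $[F]\le3\Gamma\rho(K+\theta\Lambda)$. This proves (b) if $\theta\le1/(6\Gamma\rho)$ and $\Lambda\ge6\Gamma\rho K$.

For (d), put $u_1=1$ and $\epsilon_1=\epsilon_0$. From $u_N\le\min\{N,4\epsilon_N^{-2/\nu}\}$ and $N\le\epsilon_0^{-2/\beta}$, we get
$$Nu_N\le4N^{1-1/\nu}\epsilon_0^{-2/\nu}\le4\epsilon_0^{-p},$$
$$u_N\epsilon_N^{-2/\beta}\le N^{1/\beta}(4\epsilon_0^{-2/\nu})^{1-1/\beta}\epsilon_N^{-2/\beta}\le4\epsilon_0^{-p}.$$
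Each level adds $O(N(u+r+u_N))$ edges and uses at most two inductive circuits. Each nonconstant one has size at most $5\Lambda\theta^{2/\beta}\epsilon_0^{-p}$. The total size is therefore at most
$$C\Gamma^{1+2c_0}\big(u\epsilon^{-2/\beta}+r\epsilon^{-p}+\Lambda\theta^{2/\beta}\epsilon^{-p}\big).$$

Choose $\theta=\Gamma^{-C}$ small enough for (b), for the last term to be at most $\Lambda\epsilon^{-p}/2$, and for $\theta\le\Gamma^{-c_0}/2$. This fixes $r$. Then choose $\Lambda$ to absorb the other terms. The accuracy parameter at least doubles in each recursive call, which gives the depth bound. All new weights are bounded by $\max\{\rho,2\sqrt m\}$. ∎

### B.3 Proof of Theorem 3

Let $\gamma'=\gamma/(2K^2)$ and $\epsilon=\gamma/(L\Gamma^{C_1})$, with $C_1$ chosen below. For the $a$-th column $v$ of $V_\ell$, let $F_a^\pm$ be the circuits of Lemma 3 for $(\ell,\pm v^\top,\epsilon)$. Define the random *test*
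$$c_\ell(x,z)=\sum_{a\le r}\big[\eta(F_a^+-z_{\ell,a})+\eta(F_a^-+z_{\ell,a})\big].$$
Lemma 3 and Jensen's inequality give
$$\mathbb Ec_\ell\ge\|\xi_\ell\|,\qquad[c_\ell]\le B:=2r(\Lambda+K),\qquad(\mathbb E\|c_\ell\|_n^2)^{1/2}\le8rK^2\epsilon.\tag{9}$$
Take mutually independent copies $c_{\ell,j}$ for $\ell\le L$ and $j\le J$, and put $\bar c=J^{-1}\sum_{\ell,j}c_{\ell,j}$. Let $\mathcal D$ be the set of powers of two in $[\gamma'/(8L),2BL]$, and let $H=|\mathcal D|\le\Gamma^C$.

**Claim.** For $J=\lceil\Gamma^{C_2}/\gamma\rceil$ with $C_2$ large, and for each fixed $x\in\mathcal X_0$, with probability at least $1-e^{-\Gamma}$,
$$Q(x,z)\le\gamma'+32H\,\bar c(x,z)\quad\text{for all paths }z.\tag{10}$$

*Proof.* Let $Z_\lambda(z)$ count the pairs $(\ell,j)$ with $c_{\ell,j}(x,z)\ge\lambda$. Rounding each test down to a power of two and using (9), we get
$$Q(x,z)\le\frac{\gamma'}4+\frac2J\sum_{\lambda\in\mathcal D,\ \lambda\le B}\lambda\,\mathbb EZ_\lambda(z).$$
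Suppose $Q(x,z)>\gamma'$. Since $Q\le BL$, there is $q\in\mathcal D$ with $q/2<Q(x,z)\le q$. Then some $\lambda\in\mathcal D$ with $\lambda\le B$ satisfies
$$\mathbb EZ_\lambda(z)\ge\mu_{q,\lambda}:=\frac{Jq}{8H\lambda}.\tag{11}$$

Fix such a pair $(q,\lambda)$. The paths satisfying $Q\le q$ and (11) form a deterministic set. By Lemma 2, it splits into at most $\exp\{\Gamma^C(1+q/\lambda)\}$ pieces of diameter at most $\lambda/(2B)$. Choose a representative $z'$ in each piece. The Chernoff bound gives
$$\Pr\big[Z_\lambda(z')<\mu_{q,\lambda}/2\big]\le e^{-\mu_{q,\lambda}/8}.$$
Since $q/\lambda\ge\gamma'/B$, our choice of $J$ makes the sum of these probabilities over all representatives and all $(q,\lambda)$ at most $e^{-\Gamma}$.

Outside this event, every $z$ in a piece has at least $\mu_{q,\lambda}/2$ tests of value at least $\lambda/2$. Hence $\bar c(x,z)\ge q/(32H)$. ∎

We have $e^{-\Gamma}\le(4n)^{-2}$. By Fubini's theorem and Markov's inequality, some realization of the tests has all three of the following properties, whose failure probabilities are at most $1/4$, $1/16$ and $1/8$:

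- $\|\bar c\|_n\le16rK^2L\epsilon$;
- (10) holds at every training input;
- (10) holds outside a set of $P$-measure at most $n^{-2}$.

Next we discretize. Each test has at most $S=\Gamma^C\epsilon^{-p}$ edges, depth at most $\Gamma^C$, and weights bounded by $\Lambda\sqrt m$. There are at most $(C(S+m+Lr))^{CS}$ architectures. For each one, the output is $e^{\Gamma^C}$-Lipschitz in the weights, uniformly in $(x,z)$. Rounding the weights therefore replaces each test, with uniform error at most $\epsilon$, by a member of a fixed family of log-cardinality $\Gamma^C\epsilon^{-p}$.

Let $\tilde c$ be the rounded version of $\bar c$, so that $|\tilde c-\bar c|\le L\epsilon$. Let $\widehat z(x)$ be the lexicographically first minimizer of $\tilde c(x,\cdot)$. On $\mathcal X_0$, define
$$g(x)=G(K\widehat z_{L,1}(x)),\qquad e(x)=K^2\Big\{\gamma'+32H\big(\min_z\tilde c(x,z)+L\epsilon\big)\Big\},$$
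and put $g=e=0$ elsewhere. By (6), $|f-g|\le e$ wherever (10) holds. Comparing the minimum with the true path gives
$$\|e\|_n\le\gamma/2+32HK^2(\|\bar c\|_n+2L\epsilon)\le\gamma$$
for large $C_1$. Finally, $(g,e)$ is determined by the $LJ$ rounded tests. Thus
$$\log|\mathcal B_\gamma|\le\Gamma^CLJ\epsilon^{-p}\le\Gamma^{C'}(L/\gamma)^{1+p}.\qquad∎$$

### B.4 Proof of Theorem 2

Put $D=L^{1+p}$ and $\varrho=\min\{1/2,1/(1+p)\}$. The gap is at most 4, so we may assume $n>D$. Let $j_1$ be the least integer with $2^{-j_1}\le(D/n)^\varrho$. Choose $H_j=\Gamma^CD2^{j(1+p)}$ so that
$$H_j\ge t+j+2+\sum_{i=1}^j\log|\mathcal B_{2^{-i}}|,$$
and put $a_j=2^{-j}\sqrt{n/H_j}$.

Given $f$, let $h=\psi(y,f(x))$, and let $(g_j,e_j)\in\mathcal B_{2^{-j}}$ be the pairs from Theorem 3. Define $u_0=v_0=2$ and
$$u_j=\psi(y,g_j)+e_j,\qquad v_j=\max\{\min(u_j,v_{j-1}),\ v_{j-1}-a_j\}.$$
Then $|v_j|\le2$. Also $v_j\ge h$ on the sample and outside a set of measure $j_1/n^2$. With $\Delta_j=v_{j-1}-v_j\in[0,a_j]$, it follows that
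$$(P-P_n)h\le\sum_{j=1}^{j_1}(P_n-P)\Delta_j+P_n(v_{j_1}-h)+4j_1/n^2.\tag{12}$$

On the sample, $w_j=u_j-h$ is nonnegative and $\|w_j\|_n\le4\cdot2^{-j}$. Induction gives
$$v_j-h\le w_j+T_j,\qquad T_j:=\sum_{i<j}(w_i-a_{i+1})_+.$$
Using $(w-a)_+\le w^2/a$ and Markov's inequality, we obtain
$$P_nT_{j_1}\le64\sum_{j\le j_1}2^{-j}\sqrt{H_j/n},\qquad P_n(T_j>0)\le128H_j/n.$$
Since $\Delta_j\le w_{j-1}+a_j\mathbf 1[T_{j-1}>0]$ on the sample, we also have $\|\Delta_j\|_n\le C2^{-j}$.

The function $\Delta_j$ is determined by the first $j$ pairs. Apply Proposition 2 with $\tau=H_j$ and take a union bound over $j$ and all choices of pairs. With probability at least $1-e^{-t}$, simultaneously for all $f$,
$$(P_n-P)\Delta_j\le C\big(\|\Delta_j\|_n\sqrt{H_j/n}+a_jH_j/n\big)\le C2^{-j}\sqrt{H_j/n}.$$
Substituting into (12) gives
$$(P-P_n)h\le4\cdot2^{-j_1}+\Gamma^C\sqrt{D/n}\sum_{j\le j_1}2^{j(p-1)/2}\le\Gamma^{C'}(D/n)^\varrho.\qquad∎$$

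## C Auxiliary lemmas

### C.1 Node selection

**Proposition 1 (dual set spectral–Frobenius sparsification; Boutsidis et al., 2014).** Let $v_1,\dots,v_m\in\mathbb R^k$ satisfy $\sum_jv_jv_j^\top=I$, and let $w_1,\dots,w_m\ge0$. There are weights $d_j\ge0$, at most $4k$ of them nonzero, such that $\sum_jd_jv_jv_j^\top\succeq I/4$ and $\sum_jd_jw_j\le\sum_jw_j$.

**Lemma 4.** Let $\Sigma\succeq0$ be an $m\times m$ matrix with $\sigma_j(\Sigma)\le Kj^{-\beta}$. Let $b\in(0,\infty)^m$, let $k\ge1$ be an integer, and let $A\in\mathbb R^{u\times m}$ satisfy $\|A\|_F\le1$. There is a matrix $\tilde A$ with at most $9k$ nonzero columns $\tilde A_j$ such that
$$\sum_jb_j\|\tilde A_j\|\le C\|b\|,\qquad\|(A-\tilde A)\Sigma^{1/2}\|_F\le C\sqrt K\,k^{-\beta/2}.$$
If $u=1$, one can draw $\tilde A$ at random from finitely many such rows so that $\mathbb E\tilde A=A$.

*Proof.* We may assume $k<m$ and $\|A\|_F=1$. Let $\Pi$ be any orthogonal projector of rank at most $k+1$ whose range contains the top $k$ eigenvectors of $\Sigma$. Then $Y=(I-\Pi)\Sigma^{1/2}$ satisfies $\|Y\|_F^2\le\tau:=Kk^{1-\beta}/(\beta-1)$.

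Apply Proposition 1 to the rows of an orthonormal basis matrix for the range of $\Pi$, with $w_j=b_j^2/\|b\|^2+(YY^\top)_{jj}/\tau$. This gives a diagonal matrix $D$ with at most $8k$ nonzero entries and
$$\Pi D\Pi\succeq\Pi/4,\qquad\|D^{1/2}b\|^2\le2\|b\|^2,\qquad\|D^{1/2}Y\|_F^2\le2\tau.$$
Put $Z=(\Pi D\Pi)^+D^{1/2}$ and $T=ZD^{1/2}$. Then $Z=\Pi Z$, $\|Z\|_2\le2$ and $T\Pi=\Pi$. Consequently,
$$\|(I-T)\Sigma^{1/2}\|_F=\|(I-T)Y\|_F\le4\sqrt\tau.$$

Sample $k$ columns of $A$ independently with probabilities $\|A_j\|^2$, and reweight them to obtain an unbiased estimate $A'$. For every fixed matrix $Y'$,
$$\mathbb E\|(A-A')Y'\|_F^2\le\|Y'\|_F^2/k,\qquad\mathbb E\sum_jb_j\|A'_j\|\le\|b\|.$$
By Markov's inequality, one realization satisfies these bounds within a factor 4, for both $Y'=\Pi$ and $Y'=(I-T)\Sigma^{1/2}$.

Set $\tilde A=A'+(A-A')T$. It has at most $9k$ nonzero columns. The identity $A-\tilde A=(A-A')(I-T)$ gives the error bound. By the Cauchy–Schwarz inequality,
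$$\sum_jb_j\|\tilde A_j\|\le4\|b\|+\|D^{1/2}b\|\,\|(A-A')\Pi Z\|_F\le C\|b\|.$$

Finally, let $u=1$. The rows satisfying the three conclusions form a compact set $\mathcal A$. For any vector $v$, we may include $v$ in the range of $\Pi$, and this produces $\tilde A\in\mathcal A$ with $\tilde Av=Av$. So no hyperplane strictly separates $A$ from $\mathcal A$. Hence $A$ is a finite convex combination of elements of $\mathcal A$. ∎

### C.2 Concentration inequality

**Proposition 2 (empirical Bernstein inequality; Maurer & Pontil, 2009, Theorem 4).** Let $n\ge2$ and $\tau\ge1$, and let $\Delta$ be a fixed function with values in $[0,a]$. With probability at least $1-2e^{-\tau}$,
$$|(P_n-P)\Delta|\le C\big(\|\Delta\|_n\sqrt{\tau/n}+a\tau/n\big),$$
where $C$ is a universal constant.
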